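# Simultaneous Optimization when Information Can Cancel: One Aggregation Tree for All Triangular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study trees that carry information from $k$ sources to a sink when information can cancel on the way. A link used by $x$ sources costs $f(x)$ per unit length. We assume only that $f(0)=0$ and $|f(x)-f(y)|\le f(x+y)\le f(x)+f(y)$, and we call such functions *triangular*. They include every concave non-decreasing function with $f(0)=0$, as well as parity and the distance to the nearest multiple of any number. We ask whether one tree can be good for all of them at once.

We give a randomized algorithm, polynomial in $k$ and the size of the network, that finds a tree $T$ in the shortest path metric with
$$\mathbf E\big[\sup_f C_T(f)/C^*(f)\big]=O(\log k\,(\log\log k)^3).$$
Here $C_T(f)$ is the cost of $T$, $C^*(f)$ is the optimum over all integer routings, and $f$ ranges over all triangular functions. We also give instances on which every routing has ratio at least $\frac38\log k$. Thus the price of not knowing $f$, which is constant for concave non-decreasing costs, becomes $(\log k)^{1+o(1)}$. Ordinary tree embeddings achieve $O(\log^2k)$, and no algorithm that ignores how many sources each terminal holds can do better.

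## 1 Introduction

Suppose that $k$ sensors report to one sink, and that the traffic on a link is a function $f$ of the number of sensors routed over it. Goel and Estrin [8] found one tree that is within a factor $1+\log k$ of optimal for every concave non-decreasing $f$ with $f(0)=0$. They call these functions *canonical*. Among their open problems they note that two reports may explain each other away, so that $f(1)=1$ but $f(2)=0$, and they ask for a model of this effect.

We propose a model and ask whether simultaneous optimization survives in it. We keep two requirements: merging two streams creates no information, and a stream cancels no more information than it carries. In symbols,
$$f(0)=0,\qquad |f(x)-f(y)|\le f(x+y)\le f(x)+f(y)\quad\text{for all integers }x,y\ge0 .$$
We call such an $f$ *triangular*. Equivalently, setting $f(-x)=f(x)$ gives a subadditive function on $\mathbb Z$ that vanishes at $0$. Examples are the canonical functions, the indicator that $q$ does not divide $x$, and $\|\theta x\|$, where $\|\cdot\|$ is the distance to the nearest integer. If the left inequality is dropped, no finite guarantee exists even for five sources (appendix A).

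One might expect the answer to be no. A tree that is good for parity should group nearby sources in twos, a tree that is good modulo $3$ should group them in threes, and so on for every modulus. For instance, if the sources lie in tight and distant triples, then any tree whose loads are powers of two, such as that of [8], is arbitrarily bad modulo $3$. Nevertheless, a nearly logarithmic guarantee holds for the whole class.

**Problem Definition:**

We are given a connected graph on a vertex set $V$, with positive edge lengths and a sink $t$. Each vertex $u\ne t$ holds $b(u)$ sources, a non-negative integer, and there are $k\ge4$ sources in all. Put $b(t)=-k$ and $b(S)=\sum_{u\in S}b(u)$. The vertices with $b(u)\neq0$ form the set $U$ of *terminals*.

As in [8], we complete the graph with its shortest path metric $d$. A *routing* is an integer flow $y$ with net outflow $b(u)$ at each $u$. Its cost is $\sum_e d(e)f(y_e)$, and $C^*(f)$ is the infimum of this cost. A tree $T$ containing $U$ determines a routing, whose cost is $C_T(f)$. The number of sources below an edge is its *load*. Replacing the edges of $T$ by shortest paths gives a routing in the original graph that costs no more under any triangular $f$, though it need not be a tree.

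Let $\mathcal A(T)$ be the supremum of $C_T(f)/C^*(f)$ over triangular $f$ with $C^*(f)>0$. (If $C^*(f)=0$, every tree costs $0$.) We use the two randomized problems of [8].

**Problem R1:** Find a random tree for which $\sup_f\mathbf E[C_T(f)/C^*(f)]$ is small.

**Problem R2:** Find a random tree for which $\mathbf E[\mathcal A(T)]$ is small.

Only the second produces one tree that is good for every $f$.

**Related Work:**

For canonical functions, Goel and Post [9] improved the guarantee for **R2** to a constant. Both [8] and [9] reduce to $O(\log k)$ functions of the form $\min\{x,M\}$, which requires monotonicity. Oblivious network design [10] also assumes monotone costs. Networks whose costs are given by a norm on an abelian group have been studied in geometric measure theory, one norm at a time [15, 16]. We know of no earlier simultaneous guarantee for triangular functions.

Awerbuch and Azar [2] introduced tree embeddings to this area. We use the following form of the embedding of Fakcharoenphol, Rao and Talwar [7], due to Gupta, Nagarajan and Ravi [11]; see [5, Corollary 2.4].

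**Fact 1.1** *Given a finite metric $(V,d)$ and $U\subseteq V$ with $|U|\geq 2$, one can sample in polynomial time a tree $T$ on $U$, with edge lengths $d$, and a map $\psi:V\to U$ fixing $U$, such that $\mathbf E[d_T(\psi(u),\psi(v))]=O(\log|U|)\,d(u,v)$ for all $u,v\in V$.*

Several of our tools have precedents. Lemma 3.1 bounds a total sensitivity in the sense of Langberg and Schulman [14], by an argument in the spirit of Karger's matroid sampling [12]. Related bounds underlie the sparsification of codes and abelian Cayley graphs [13, 3]. Lemma 3.4 runs the greedy spanner [1] on the integers. Our algorithm uses the random partitions of Calinescu, Karloff and Rabani [4] and the shrinking radii of Seymour [18].

**Our Results:**

Our main result is a guarantee of $O(\log k\,(\log\log k)^3)$ for problem **R2** over all triangular functions (theorem 3.10). The algorithm is in section 2 and the analysis in section 3. On the way, we show that *any* algorithm with guarantee $\beta$ for **R1** has guarantee $\beta(\log k+\log\log k+O(1))$ for **R2**. For tree embeddings this gives $O(\log^2k)$.

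Section 4 has two lower bounds. No routing beats $\frac38\log k$ in general, so the main result is optimal up to the factor $(\log\log k)^3$, a gap we do not close. Algorithms that see the terminals but not the numbers $b(u)$ have ratio $\Omega(\log^2k)$.

## 2 The Staged Carving Algorithm

Logarithms are to base two. Let $L=\lceil\log(2k+2)\rceil$ and $\ell=\lceil\log L\rceil+1$, and let $B(c,R)$ denote a closed ball. A *capacity* is a non-negative function $w$ on pairs of vertices. We write
$$\mathrm{vol}_u(w)=\sum_v w(uv)d(u,v),\qquad \mathrm{vol}(w)=\tfrac12\sum_u\mathrm{vol}_u(w).$$

**Weights.** Sample a tree $T_0$ from fact 1.1. For an edge $e$ of $T_0$ with load $x$, let
$$\hat w(e)=\max\{f(x): f\text{ triangular},\ C_{T_0}(f)\le1\},$$
and let $\hat w=0$ on all other pairs.

This is a linear program in $f(1),\dots,f(k)$. Indeed, if the triangular inequalities hold for $x+y\le k$, extend $f$ by taking the least value of $\sum f(x_i)$ over representations $x=\sum x_i$ with $|x_i|\le k$. For $|x|\le k$ the terms can be ordered so that all partial sums stay in $[-k,k]$, so the extension agrees with $f$.

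Give each terminal the weight
$$\nu(u)=\frac1{2|U|}+\frac{\mathrm{vol}_u(\hat w)}{4\,\mathrm{vol}(\hat w)} .$$
The weights sum to $1$, and each is at least $2^{-L}$. Terminals start out *live*, and a few will be declared *lost*. We write $\nu(X)$ for the weight of the terminals of $X$ that are currently live.

**Splits.** We refine a partition of $V$ into clusters, starting from $\{V\}$. A *split* acts on a cluster $Y$ with at least two terminals, and is specified by a *core* $Q\subseteq U$ and a *width* $\delta$.

- Its *scale* $\Delta$ is the least integer power of two that is at least the diameter of $Y\cap U$.
- Its *block* is $D=\{u\in Y:d(u,Q)\le2\delta\}$. A split with an empty block is skipped.
- It chooses $\rho\in[0,\delta]$ and cuts $Y$ into the *piece* $\{u\in Y:d(u,Q)\le\rho\}$ and the *remainder*.

For $u\in Y$, let $\chi(w,u)$ be $\Delta$ times the sum of $w(uv)$ over those $v\in Y$ that the split separates from $u$ and that have $d(u,v)\le\delta$. For $u\notin Y$, put $\chi(w,u)=0$. The radius $\rho$ is uniform among the radii that satisfy
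$$\sum_{u\text{ live}}\chi(\hat w,u)\le\frac{2\Delta}\delta\sum_{u\in D\text{ live}}\mathrm{vol}_u(\hat w).\tag{1}$$
By Markov's inequality, these radii fill at least half of $[0,\delta]$.

**Phases.** A *phase* begins on $V$, and on every piece that has at least two terminals and at least one live terminal. Other pieces are final. The phase on $X$ repeatedly splits the remainder $Y$, which is initially $X$. It stops at once if $Y$ has fewer than two terminals, and its last remainder is final.

Let $\mu=\nu(X)$. Let $R$ be the least radius for which some terminal $v\in X$ has $\nu(B(v,R)\cap X)>\mu/2$.

1. *Peeling.* While $Y$ has a terminal farther than $4R$ from $v$, let $P$ be the least power of two with $Y\cap U\subseteq B(v,P)$. Split with core $(Y\cap U)\setminus B(v,P/2)$ and width $P/8$.

2. *Carving.* Put $g=R/(\ell+1)$ and $R_q=R-(q+1)g$. For $q=0,1,\dots$, as long as $Y$ has a live terminal, perform *stage* $q$:

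   (a) While some terminal $c\in X$ has unmarked live terminals of total weight more than $2^{-2^{q+1}}\mu$ in $B(c,R_{q+1})\cap Y$, make $c$ a center and mark them.

   (b) Let $\delta=g/(100\cdot2^q)$, and repeat the following $8\ell$ times independently. Draw a random order of the centers and a uniform radius in $[R_{q+1},R_{q+1}+g/2]$. Assign each marked terminal to the first center within that radius. The core of $c$ consists of those marked $u$ for which every marked terminal in $B(u,4\delta)$ is assigned to $c$.

   (c) Declare lost the marked terminals that lie in no core. Then split with each non-empty core in turn, using width $\delta$, and erase the marks.

**The tree.** Order the terminals with the sink first, and call the first terminal of a cluster its *leader*. Let $\mathcal P_p$ be the partition produced by all splits of scale greater than $2^p$. Whenever $C\in\mathcal P_p$ lies in $C'\in\mathcal P_{p+1}$ and has a different leader, join the two leaders by a *main edge*. Finally, in each final cluster with several terminals, connect them by a tree from fact 1.1. All such terminals are lost.

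The result is a tree $T$ on $U$. The main edge for $C$ has load $b(C)$. Its length is at most $2^{p+1}$, which is the scale of the split that created $C$.

## 3 Analysis

Section 3.1 proves the weaker bound $O(\log^2k)$. Section 3.2 shows that all triangular functions can be controlled by a short list of capacities, and that a longer list controls them more accurately. Section 3.3 shows that the later splits are individually small, so they can withstand a union bound over a longer list. Section 3.4 combines these facts by using a different list near each split.

### 3.1 Preliminaries

Call a triangular function *normalized* if some routing costs at most $1$ under it. Then $\mathcal A(T)$ is the supremum of $C_T(f)$ over normalized $f$.

Let $\partial S$ be the set of pairs with exactly one end in $S$. A capacity $w$ *certifies* $f$ if $f(b(S))\le w(\partial S)$ for all $S\subseteq V$. For any routing $y$, the number $b(S)$ is a signed sum of the flows across $\partial S$, so the capacity $e\mapsto f(y_e)$ certifies $f$. Hence every normalized $f$ has a certificate $w_f$ of volume at most $1$.

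Let $\kappa$ be the largest size of a subset of $\{1,\dots,k\}$ with distinct subset sums. Since $2^\kappa\le\kappa k+1$, we have $\kappa\le\log k+\log\log k+O(1)$. Below, a *signed sum* has coefficients in $\{-1,0,1\}$.

**Lemma 3.1** *Let $\lambda$ be a finite measure on $\{1,\dots,k\}$. For $x$ in its support, let $\sigma(x)$ be the supremum of $f(x)$ over triangular $f$ with $\sum_y\lambda(y)f(y)\le1$. Then $\sum_x\lambda(x)\sigma(x)\le\kappa$.*

**Proof:** The claim is invariant under scaling, so let $\lambda$ be a probability measure. Draw $X_1,X_2,\dots$ independently from it. Let $N(x)$ be the least $n$ for which $x$ is a signed sum of $X_1,\dots,X_n$. By subadditivity and Wald's identity,
$$f(x)\le\mathbf E\sum_{n\le N(x)}f(X_n)=\mathbf E[N(x)]\sum_y\lambda(y)f(y).$$
So $\sigma(x)\le\mathbf E[N(x)]$.

Call a draw *new* if it is not a signed sum of earlier draws. Then
$$\sum_x\lambda(x)\mathbf E[N(x)]=\sum_{n\ge1}\sum_x\lambda(x)\Pr[N(x)\ge n]=\sum_{n\ge1}\Pr[X_n\text{ is new}].$$
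If two different sets of new draws had equal sums, the latest draw in their symmetric difference would not be new. So there are at most $\kappa$ new draws. ∎

**Theorem 3.2** *If a random tree satisfies $\mathbf E[C_T(f)]\le\beta\,C^*(f)$ for every triangular $f$, then $\mathbf E[\mathcal A(T)]\le\beta\kappa$. In particular, $\mathbf E[\mathcal A(T_0)]=O(\log^2k)$.*

**Proof:** Let $\lambda(x)$ be the expected total length of the edges with load $x$. Every normalized $f$ satisfies $f\le\beta\sigma$ on the support of $\lambda$. Hence $\mathbf E[\mathcal A(T)]\le\beta\sum_x\lambda(x)\sigma(x)\le\beta\kappa$.

For $T_0$, apply $w_f$ to the $\psi$-preimage of the set of terminals below each edge. This gives $C_{T_0}(f)\le\sum_{uv}w_f(uv)\,d_{T_0}(\psi(u),\psi(v))$, so $\beta=O(\log k)$. ∎

Put $w_0=\mathcal A(T_0)\,\hat w$ and $W=\mathrm{vol}(w_0)$. A normalized $f$ has $C_{T_0}(f)\le\mathcal A(T_0)$, so $w_0$ certifies every normalized $f$. Lemma 3.1 gives $\mathrm{vol}(\hat w)\le\kappa$, and therefore $\mathbf E[W]=O(L^3)$. Also $\mathrm{vol}_u(w_0)\le4W\nu(u)$ for terminals $u$, and (1) holds with $w_0$ in place of $\hat w$. We condition on $T_0$ until the end of the analysis.

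### 3.2 Shared certificates

For each non-zero value $x=|b(S)|$, let $s(x)$ be the supremum of $f(x)$ over normalized $f$, and put $s(0)=0$. These suprema are positive. They are finite because $w_f(\partial S)\le1/\min_e d(e)$.

**Lemma 3.3** *Some capacity $w_*$ of volume at most $\kappa$ has $w_*(\partial S)\ge s(|b(S)|)$ for all $S$.*

**Proof:** By linear programming duality, the least such volume is the maximum of $\sum_Sy_S\,s(|b(S)|)$ over $y\ge0$ with $\sum_{S:e\in\partial S}y_S\le d(e)$ for all $e$. Given such a $y$, let $\lambda(x)=\sum_{S:|b(S)|=x}y_S$. A normalized $f$ satisfies
$$\sum_x\lambda(x)f(x)\le\sum_Sy_S\,w_f(\partial S)\le\mathrm{vol}(w_f)\le1 .$$
So $s\le\sigma$ on the support of $\lambda$, and lemma 3.1 applies. ∎

**Lemma 3.4** *For every integer $h\ge1$ there is a list $\mathcal W(h)$ of capacities, each of volume at most $8h$, with $\ln|\mathcal W(h)|=O(Lh\,k^{1/h})$, such that every normalized $f$ is certified by one of them.*

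**Proof:** Given $f$, put $f'=f+s/\kappa$, so that $s/\kappa\le f'\le2s$. Scan the non-zero values $|b(S)|$ in increasing order of $f'$. Keep a value unless it is a signed sum of at most $2h$ values already kept.

As in lemma 3.1, the $h$-element sets of kept values have distinct sums. If $m\ge h$ values are kept, then $(m/h)^h\le\binom mh\le hk$. So in every case $m\le2hk^{1/h}$.

The *signature* of $f$ lists each kept value $y$ together with $\lfloor\log f'(y)\rfloor$. The latter number has $O(\log2\kappa)$ possibilities, so there are $\exp O(Lhk^{1/h})$ signatures. For each signature, choose one normalized function $g$ that has it, and put $4h(w_g+w_*/\kappa)$ on the list.

Suppose that $f$ has the signature of $g$. Each non-zero $x=|b(S)|$ is a signed sum of at most $2h$ kept values $y$ with $g'(y)\le g'(x)$. Therefore
$$f(x)\le\sum_yf'(y)\le2\sum_yg'(y)\le4h\,g'(x)\le4h\,(w_g+w_*/\kappa)(\partial S).\qquad∎$$

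### 3.3 Properties of the splits

We index the splits by $j$ in order of execution. The *history* of a vertex is the sequence of splits of clusters that contain it. The *price* of split $j$ is $\eta_j=1+\Delta_j/\delta_j$. In a phase of initial weight $\mu$, the *depth* $z_j$ is $\log(1/\mu)+1$ for a peeling split and $\log(1/\mu)+2^q$ for a split in stage $q$.

**Lemma 3.5**

(a) *We have $\nu(D_j)\le2^{-z_j}$ and $1\le z_j\le L+1$. Along a history, depths never decrease, scales never increase, and there are at most $L+1$ phases. The number of splits is polynomial in $k$.*

(b) *There is an absolute constant $c_0$ such that, for every $u\in V$ and $z\ge0$, the splits with $u\in D_j$ and $z_j\le z$ have total price at most $c_0\ell^2z$.*

(c) *Given the past, a marked terminal is lost with probability at most $2^{-8\ell}$.*

**Proof:** (a) A peeling block lies in $\{u:P/4<d(v,u)\le5P/4\}$, and $P>4R$. So it avoids $B(v,R)$ and has weight less than $\mu/2$. If $R=0$, peeling leaves $v$ as the only terminal and the phase stops.

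Otherwise, from the start of stage $q$ onwards,
$$\nu(B(c,R_q)\cap Y)\le2^{-2^q}\mu\qquad\text{for every terminal }c\in X.\tag{2}$$
For $q=0$ this follows from the minimality of $R$. It passes to $q+1$ because every marked terminal is lost or cut off. Each block of stage $q$ lies in one of these balls, since $2\delta\le g/2$. Applying (2) at a live terminal shows that a stage is performed only if $\log(1/\mu)+2^q\le L$. In particular $q<\ell$ and $R_{q+1}\ge0$.

A piece lies in its block, so its own phase starts with $\log(1/\mu)$ at least the depth of the split that created it. This gives the claims on depths and phases. Scales do not increase because diameters do not. Each phase makes $O(\ell^2k)$ splits, and each terminal takes part in at most $L+1$ phases.

(b) A peeling split has price at most $17$. Since $P$ at least halves each time, a vertex lies in at most three peeling blocks of a phase. After peeling we have $\Delta<16R$, so a split of stage $q$ has price $O(\ell2^q)$. The cores of one repetition are more than $4\delta$ apart, so a vertex lies in at most $8\ell$ blocks of a stage.

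Thus, in one phase, the splits up to and including one of depth $z'$ contribute $O(\ell^2)(z'-\log(1/\mu))$. These bounds telescope along the history of $u$.

(c) Consider one repetition, and let $Z$ be the set of marked terminals in $B(u,4\delta)$. If $u$ is in no core, then the first center whose ball meets $Z$ fails to cover $Z$. Suppose this center is the $n$-th closest to $Z$. Then the radius lies in a fixed interval of length $8\delta$, and the center precedes the $n-1$ closer ones. This has probability at most $16\delta/(gn)$.

There are at most $2^{2^{q+1}}$ centers, so the sum over $n$ is at most $(16\delta/g)\cdot3\cdot2^q<1/2$. The $8\ell$ repetitions are independent. ∎

Let $H=c_0\ell^2(L+1)$, which bounds the total price at any vertex, and let $\Lambda=16H$. Put $\tau_j=\Delta_j/\Lambda$, so that $\tau_j\le\delta_j$. For $u$ in the cluster being split, let $\varphi_j(u)=|d(u,Q_j)-\rho_j|$. Define $p_j(u)=e^{-\varphi_j(u)/\tau_j}$ if $u$ is in that cluster and $\varphi_j(u)\le\delta_j$, and $p_j(u)=0$ otherwise.

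Both $p_j$ and $\chi_j$ vanish outside $D_j$. The radius has density at most $2/\delta_j$. So, given the past,
$$\mathbf E[\chi_j(w,u)]\le2\eta_j\,\mathrm{vol}_u(w),\qquad\mathbf E[p_j(u)]\le4\eta_j/\Lambda.\tag{3}$$

We use one standard tail bound. Let $I_j\ge0$ be revealed at split $j$, with conditional mean at most $\gamma_j$, where $\gamma_j$ is determined by the past. Then for $\theta,x>0$,
$$\Pr\Big[\sum_j\min\{I_j,\theta\}>2\sum_j\gamma_j+\theta x\Big]\le e^{-x}.\tag{4}$$
Indeed, $e^y\le1+2y$ on $[0,1]$, so $\exp\big(\sum_j(\min\{I_j,\theta\}-2\gamma_j)/\theta\big)$ has expectation at most $1$.

Define
$$m_0(u)=\Lambda\,\mathrm{vol}_u(w_0)+\sum_j\chi_j(w_0,u),\qquad\Psi=\sum_{u\text{ lost}}m_0(u).$$
Let $\Delta(u,v)$ be the scale of the split that separates $u$ and $v$, or $0$ if there is none. If $d(u,v)$ exceeds the width of that split, then $\Delta(u,v)\le\Lambda d(u,v)$. Hence
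$$\sum_vw_0(uv)\Delta(u,v)\le m_0(u).\tag{5}$$

**Lemma 3.6** *We have $\mathbf E[\Psi]=O(\Lambda W/L^7)$. The cost of the non-main edges, maximized over normalized $f$, has expectation $O(L)\,\mathbf E[\Psi]$.*

**Proof:** At any time, a live terminal is lost later with conditional probability at most $\epsilon=(L+1)2^{-8\ell}=O(L^{-7})$. Let $J_j$ indicate that $u$ is lost before split $j$. By (3),
$$\mathbf E[\chi_j(w_0,u)\mathbf 1_{u\text{ lost}}]\le\mathbf E[\chi_j(w_0,u)(J_j+\epsilon)]\le2\,\mathrm{vol}_u(w_0)\,\mathbf E[\eta_j\mathbf 1_{u\in D_j}(J_j+\epsilon)].$$
The sum over $j$ is at most $4H\epsilon\,\mathrm{vol}_u(w_0)$, and the first claim follows.

Now bound the cost of the tree in a final cluster $F$ by using the certificate $w_0$. A pair $u,v\in F$ is charged $w_0(uv)$ times its tree distance, which has mean $O(L)d(u,v)$. A pair with $u\in F$ and $v\notin F$ is charged $w_0(uv)$ times the tree distance from $u$ to the leader, which has mean $O(L)\Delta(u,v)$. The second claim follows from (5). ∎

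We group the splits into $O(\ell)$ *levels*. Put $\zeta_i=2^{i+2}\ell$. Level $1$ consists of the depths below $\zeta_2=16\ell$. Level $i\ge2$ consists of the depths in $[\zeta_i,\zeta_{i+1})$, and is needed only if $\zeta_i\le L+1$.

**Lemma 3.7** *With probability at least $1-1/k$, for every $i\ge2$ and every block $D$ of level at least $i$,*
$$\sum_{u\in D\text{ never lost}}\Big(\Lambda\,\mathrm{vol}_u(w_0)+\sum_{j\text{ of level}\ge i}\chi_j(w_0,u)\Big)=O(\Lambda LW2^{-\zeta_i}).$$

**Proof:** Consider a split of depth $z$ on a cluster $Y$. If it is a peeling split, its only *test set* is $Y$. If it belongs to stage $q$, its test sets are the sets $B(c,R_q)\cap Y$ of (2). In both cases the test sets are known before the split and have weight at most $2^{1-z}$. Moreover, the block of this split, and of each later split inside $Y$, lies in a test set. This is because the radii $R_q$ decrease and later phases take place inside blocks.

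Fix a test set $Z$. For this split and each later split $j$ inside $Y$, let $I_j$ be the sum of $\chi_j(w_0,u)$ over the currently live $u\in Z$. By (1) and lemma 3.5(a), we have $I_j\le\theta:=8\Lambda W2^{-z}$. By (3), the conditional means add up to at most $2H\cdot4W\cdot2^{1-z}$.

There are polynomially many pairs of a split and a test set. So (4), with $x=O(L)$, gives $\sum_jI_j=O(\Lambda LW2^{-z})$ for all of them with probability at least $1-1/k$.

Given $D$, take the first split of level at least $i$ in the history leading to $D$, and a test set of that split containing $D$. This bounds the $\chi$ terms. The volume terms add up to at most $4\Lambda W2^{-\zeta_i}$. ∎

### 3.4 Staged carving and problem R2

The next lemma is the main step. It allows each split to use its own certificate in a thin zone around its boundary.

**Lemma 3.8** *Fix a run of the algorithm and a triangular $f$. Give each split $j$ a real rank $a_j$. Let $w^a$ certify $f$ for each rank $a$ that occurs, and for $a=\infty$. Put $P_a(u)=\sum_{j:a_j=a}p_j(u)$ and $P_\infty(u)=1$. Then the main edges cost at most*
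$$16\sum_a\sum_uP_a(u)\Big(\Lambda\,\mathrm{vol}_u(w^a)+\sum_{j:a_j\ge a}\chi_j(w^a,u)\Big).$$

**Proof:** For the analysis only, draw independent variables $\xi_j\in[0,\delta_j]$ with density proportional to $e^{-x/\tau_j}$. Since $\tau_j\le\delta_j$, the density at $x$ is at most each of
$$2e^{-x/\tau_j}/\tau_j\qquad\text{and}\qquad\Pr[\xi_j\ge x]/\tau_j+1/\delta_j.\tag{6}$$
The *zone* of split $j$ consists of the vertices of its cluster with $\varphi_j(u)\le\xi_j$. It contains $u$ with probability at most $p_j(u)$.

When a cluster $C$ is created, label each $u\in C$ with the least rank of a zone that has contained it so far, or with $\infty$ if there is none. The labels divide $C$ into parts $C_a$, and
$$f(b(C))\le\sum_af(b(C_a))\le\sum_aw^a(\partial C_a).$$

Fix $a$ and an ordered pair $(u,v)$, and write $d=d(u,v)$. The main edge for $C$ charges its length to $w^a(uv)$ when $u\in C_a$ and $v\notin C_a$. The clusters that contain $u$ and have main edges were created at distinct scales. So the total charge is at most $2\Delta^*$, where $\Delta^*$ is the scale of the split that created the first charging cluster $C$, or $0$ if there is none.

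A charge requires the event $E$ that some zone of rank $a$ contains $u$. For $a=\infty$, let $E$ be the sure event. Then $\Pr[E]\le P_a(u)$, and $E$ is independent of the $\xi_j$ of smaller rank. In each case below, we bound $\Delta^*$ by the scale of a split in the history leading to $C$.

1. *$v\notin C$.* Let $j$ be the split that separated $u$ from $v$. If $d>\delta_j$, then $\Delta_j\le\Lambda d$. If $d\le\delta_j$ and $a_j\ge a$, then $w^a(uv)\Delta_j$ is a term of $\chi_j(w^a,u)$. If $d\le\delta_j$ and $a_j<a$, then the zone of $j$ missed $u$, so $\xi_j<\varphi_j(u)\le d$. By (6) this has probability at most $2d/\tau_j=2\Lambda d/\Delta_j$. So this case contributes at most $3\Lambda d\,P_a(u)$ to $\mathbf E[\Delta^*]$, apart from the $\chi$ term, which also carries the factor $P_a(u)$.

2. *$v\in C$ has a smaller label.* Consider the splits of rank less than $a$ on clusters containing both vertices. The first whose zone meets $\{u,v\}$ contains only one of them. Each $\varphi_j$ is $1$-Lipschitz. So by (6), the zone of $j$ contains exactly one of them with probability at most
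$$\frac d{\tau_j}\Pr[\text{the zone meets }\{u,v\}]+\frac d{\delta_j}\mathbf 1[\{u,v\}\cap D_j\ne\emptyset].$$
Multiply by $\Delta_j$ and by the probability that no earlier such zone meets $\{u,v\}$, and sum over $j$. The result is at most $\Lambda d+2Hd$. So this case contributes at most $3\Lambda d\,P_a(u)$.

3. *$v\in C$ has a larger label.* Some split of rank $a$, on a cluster containing both vertices, has $u$ but not $v$ in its zone. By (6), this has probability at most $2d\,p_j(u)/\tau_j$ for split $j$. So this case contributes at most $2\Lambda d\,P_a(u)$.

Adding the three cases, doubling, and summing over $a,u,v$ proves the lemma. ∎

Let $\mathcal W_1=\{w_*\}$ and $\theta_1=\infty$. For $i\ge2$, let $\mathcal W_i=\mathcal W(\lceil4L/\zeta_i\rceil)$ and $\theta_i=2^{-\zeta_i/2}$. By lemma 3.4, for $i\geq2$ the members of $\mathcal W_i$ have volume $O(L/\zeta_i)$, and $\ln|\mathcal W_i|=O(L^22^{\zeta_i/4})$. The total price of level $i$ at any vertex is at most $H_i=c_0\ell^2\zeta_{i+1}$.

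For each level $i$ and each $w\in\mathcal W_i$ we track a potential
$$\Phi=\sum_um(u)\pi(u).$$
Initially $m(u)=\Lambda\,\mathrm{vol}_u(w)$ and $\pi(u)=\epsilon_i:=48H_i/\Lambda$. A split $j$ of level at least $i$ proposes to add $\chi_j(w,u)$ to each $m(u)$. If its level is exactly $i$, it also proposes to add $p_j(u)$ to each $\pi(u)$.

Let $I_j$ be the proposed increase in $\Phi$. If $I_j\le\theta_i$, the proposal is carried out. Otherwise nothing changes, and the split is *heavy* for $(i,w)$. Write $\Phi_i(w)$ for the final potential and $N_i(w)$ for the number of heavy splits.

**Lemma 3.9** *We have $\mathbf E[\Phi_1(w_*)]=O(L\ell^3)$. With probability at least $1-1/k$, every $i\ge2$ and $w\in\mathcal W_i$ satisfy $\Phi_i(w)+\theta_iN_i(w)=O(L\ell^2)$.*

**Proof:** The initial potential is $\Phi^0=96H_i\mathrm{vol}(w)$. This is $O(L\ell^3)$ for $i=1$ and $O(L\ell^2)$ for $i\ge2$.

Use (3), together with $p_j\le1$ and $\mathrm{vol}_u(w)\le m(u)/\Lambda$. The conditional mean of $I_j$ is at most
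$$\gamma_j=\sum_{u\in D_j}m(u)\pi(u)\Big(\frac{2\eta_j}\Lambda+\mathbf 1[j\text{ has level }i]\,\frac{6\eta_j}{\Lambda\epsilon_i}\Big).$$
Since $m$ and $\pi$ never decrease, in every run
$$\sum_j\gamma_j\le\Phi_i(w)\Big(\frac{2H}\Lambda+\frac{6H_i}{\Lambda\epsilon_i}\Big)=\frac{\Phi_i(w)}4 .$$
For $i=1$, the potential is bounded and no split is heavy. Hence $\mathbf E[\Phi_1]-\Phi^0\le\mathbf E[\Phi_1]/4$, which proves the first claim.

For $i\ge2$, we have $\sum_j\min\{I_j,\theta_i\}=\Phi_i(w)-\Phi^0+\theta_iN_i(w)$. Apply (4) with $x=\ln|\mathcal W_i|+O(L)$, and take a union bound over $i$ and $w$. With probability at least $1-1/k$,
$$\Phi_i(w)/2+\theta_iN_i(w)\le\Phi^0+\theta_ix$$
for all of them. Finally, $\theta_ix=O(L^22^{-\zeta_i/4})=O(1)$. ∎

**Theorem 3.10** *The staged carving algorithm runs in time polynomial in $k$ and $|V|$. It returns a tree $T$ on the terminals, in the shortest path metric, with*
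$$\mathbf E\Big[\sup_{f\text{ triangular}}C_T(f)/C^*(f)\Big]=O(\log k\,(\log\log k)^3).$$

**Proof:** The running time follows from lemma 3.5(a). Suppose first that the events of lemmas 3.7 and 3.9 both occur. Neither event refers to $f$.

Let $f$ be any normalized function, and choose a certificate $w^i\in\mathcal W_i$ for it at each level. If a split is heavy for some $(i,w^i)$, give it rank $i-\frac12$ for the least such $i$. Otherwise let its rank be its level. Apply lemma 3.8 with $w^{i-1/2}=w_0$ and $w^\infty=w_f$. Omitting the factor $16$, the terms are as follows.

- Rank $\infty$ contributes at most $2\Lambda$.
- Rank $i$ contributes at most $\Phi_i(w^i)$. Indeed, a split of rank at least $i$ has level at least $i$ and is not heavy for $(i,w^i)$, and a split of rank $i$ has level $i$.
- At most $N_i(w^i)=O(L\ell^22^{\zeta_i/2})$ splits have rank $i-\frac12$, and every split of at least this rank has level at least $i$. By lemma 3.7, the vertices that are never lost contribute $O(\Lambda L^2\ell^2W2^{-\zeta_i/2})$ to this rank.
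- A vertex lies in at most $H$ blocks. So lost terminals contribute at most $H\Psi$ to all half-integer ranks together.

There are $O(\ell)$ levels, $\Lambda=O(L\ell^2)$, and $2^{-\zeta_2/2}\le L^{-8}$. So for all normalized $f$ at once, the main edges cost
$$O\big(L\ell^3+\Phi_1(w_*)+W/L^3+H\Psi\big).$$

With probability at most $2/k$, one of the two events fails. In that case we use $w_0$ for every main edge. By (5), the cost is at most $2\sum_{u,v}w_0(uv)\Delta(u,v)\le2\sum_um_0(u)$. By (1) and lemma 3.5(b), this is $O(\Lambda W)+2\Psi$.

Taking expectations and using lemmas 3.6 and 3.9, we get
$$\mathbf E[\mathcal A(T)\mid T_0]=O(L\ell^3+W/L^3).$$
The theorem follows because $\mathbf E[W]=O(L^3)$. ∎

## 4 Lower Bounds

**Theorem 4.1** *For every $k\ge 4$ that is a power of $4$, there is an instance on a cycle in which every routing, whether a tree or not, costs at least $\frac38\log k$ times as much as the best tree for some triangular function.*

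**Proof:** Let $k=4^{N-1}$. Take a cycle $t=v_0,v_1,\dots,v_N$ with unit edges $e_j=v_jv_{j+1}$, where $v_{N+1}=v_0$. Put $y_0=0$. For $j\ge1$, put $y_j=4^{j-1}$ and $b(v_j)=y_j-y_{j-1}$.

Expanding edges into shortest paths never increases cost, so it suffices to consider routings on the cycle. Each of these sends $y_j+z$ along $e_j$, for some integer $z$.

The choice $z=0$ is a tree, and it costs at most $\frac14+\frac1{16}+\dots=\frac13$ under each function $\|x/4^a\|$ with $a\ge1$. The choice $z=-1$ is also a tree, and it costs $\frac13$ under $\|x/3\|$.

Now consider any $z$. If $z=0$, the cost under $\|x/3\|$ is $N/3$. Otherwise, take the least $a$ such that $4^a$ does not divide $z$. Then $\|z/4^a\|\ge\frac14$, so the cost under $\|x/4^a\|$ is at least $\frac{N+1}4-\frac13$. In both cases the ratio is at least $(3N-1)/4>\frac38\log k$. ∎

The next theorem shows that the bound for $T_0$ in theorem 3.2 is tight in general. Its first step is a familiar girth argument; compare [17].

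**Theorem 4.2** *Suppose that the distribution of an algorithm's tree depends only on the graph, the sink and the set of terminals. Then there are instances, with $k$ arbitrarily large, on which $\mathbf E[\mathcal A(T)]=\Omega(\log^2k)$.*

**Proof:** Take a connected cubic graph with $N$ vertices and girth $g=\Omega(\log N)$ [6]. Subdivide each edge into $r=\lceil\log N\rceil$ unit edges, and make every vertex a terminal. Call a unit edge $uv$ *bad* for $T$ if $d_T(u,v)\ge rg-1$, and *good* otherwise.

Expand each edge of $T$ into a fixed shortest path. A good edge and its expanded tree path form a closed walk shorter than the girth, so they define the same flow. A cycle of good edges would therefore define the same flow as a closed walk in $T$, namely zero. So the good edges form a forest, and more than $N/2$ of the $3Nr/2$ unit edges are bad.

Choose unit edges $e_1,\dots,e_r$ uniformly and independently, and let $y$ send $4^a$ units along $e_a$ for each $a$. For $v\ne t$, let $b(v)$ be $4^{r+1}$ plus the net outflow of $y$ at $v$. Then $b(v)>0$ and $\log k=\Theta(\log N)$.

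Let $f_a(x)=\|x/4^{a+1}\|$. Some routing is congruent to $y$ modulo $4^{r+1}$, so $C^*(f_a)\le\frac13$. Consider an edge of $T$ that separates the ends of $e_a$. Modulo $4^{a+1}$, its load is $\pm4^a$ plus a signed sum of smaller powers of $4$. It therefore costs at least $\frac14-\frac1{12}=\frac16$ per unit length.

Hence $\mathcal A(T)\ge(rg-1)/2$ whenever some $e_a$ is bad. This happens with probability at least $1-(1-\frac1{3r})^r>\frac14$. By averaging, some fixed choice of the edges gives $\mathbf E[\mathcal A(T)]=\Omega(rg)=\Omega(\log^2k)$. ∎

## 5 Open Problems

We have determined the best guarantee for triangular functions up to a factor $O((\log\log k)^3)$, and we conjecture that it is $\Theta(\log k)$. Three other questions remain.

1. Can the guarantee of theorem 3.10 be achieved deterministically in polynomial time?
2. Can it be achieved by a subtree of the original graph?
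3. For a single known triangular function, tree embeddings give an $O(\log k)$ approximation. Can a routing within a constant factor be found in polynomial time?

## A Subadditivity alone is not enough

Take a sink and five sources, with no other vertices. Two sources form a pair at distance $\varepsilon^2$, and the other three form a triple at mutual distance $\varepsilon$, where $0<\varepsilon<1$. All other distances are $1$.

Let $f$ be the indicator of $x=1$, and let $g$ be the indicator of $1\le x\le2$. Both are subadditive on the non-negative integers. A path to the sink that starts with the pair costs $\varepsilon^2$ under $f$. A path that starts with the triple costs $2\varepsilon$ under $g$.

A tree with a leaf in the triple costs at least $\varepsilon$ under $f$. In any other tree, all leaves lie in the pair. Some edge of length $1$ then leaves the pair with load at most $2$, so the tree costs at least $1$ under $g$. Hence every tree is worse than the best tree by a factor of at least $1/(2\varepsilon)$ for one of the two functions.
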